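# Sparse Censored Median Regression with Covariate-Dependent Censoring: A Sharp Dimension Threshold for the Oracle Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Shows, Lu and Zhang (2010) proved the oracle property of an adaptive LASSO estimator for censored median regression when the number $p$ of covariates is fixed and censoring is independent of them. This paper allows covariate-dependent censoring and $\log p=n^\gamma$ for any $\gamma<1$. We assume that the failure and censoring hazards are $s$-Hölder functions of $d$ unknown covariates, with $s>d/4$. We also assume that the nonzero slopes are bounded in number and bounded away from zero, and that follow-up extends past all conditional medians. Under these and standard regularity conditions, we construct an estimator that selects the true model and converges, up to logarithmic factors, at the rate

$$n^{-1/2}+\frac{\log p}{n}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{4s/(4s+d)}.$$

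For $d\ge2$ we prove a matching minimax lower bound. The estimator is root-$n$ consistent and asymptotically normal when $\gamma<\min\{1/2,\,1-d/(4s)\}$. When $\gamma$ exceeds this value and $d\ge2$, no estimator is uniformly root-$n$ consistent, even one that is told which slopes are nonzero.

## 1. Introduction

Median regression describes a failure time $T$ through

$$\log T=\theta_0'X+\varepsilon,\qquad X=(1,Z')',\quad \theta_0=(\alpha_0,\beta_0')', \tag{1}$$

where $Z$ is a $p$-dimensional covariate and $\varepsilon$ has conditional median zero given $Z$ (Ying et al., 1995). Unlike the accelerated failure time model, it lets the error distribution change with $Z$. For right-censored data and sparse $\beta_0$, Shows et al. (2010) combined inverse censoring probability weights with the adaptive LASSO of Zou (2006). They proved root-$n$ consistency, selection consistency and asymptotic normality, for fixed $p$ and for a censoring time $C$ independent of $(T,Z)$. They also pointed to the curse of dimensionality as the obstacle to removing the latter assumption.

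Later work assumes only that $T$ and $C$ are independent given $Z$, and follows two routes. The first takes a whole range of conditional quantiles to be linear (Portnoy, 2003; Peng and Huang, 2008). It has been extended to large $p$ by Zheng et al. (2018), He et al. (2022) and Fei et al. (2023). The second keeps model (1) and estimates a conditional distribution by smoothing. Wang and Wang (2009) and Leng and Tong (2013) obtained asymptotic normality when smoothing over one covariate; see also De Backer et al. (2019). Wang et al. (2013) added dimension reduction and proved selection consistency for fixed $p$.

When $p$ is large, the second route requires the hazards to depend on a small number $d$ of covariates, and one rarely knows which. General semiparametric theory does not settle this problem. A first-order doubly robust estimator has a remainder bounded by a product of two nuisance errors (Robins and Rotnitzky, 1992; Chernozhukov et al., 2018). The best squared error in sparse regression with smoothness $s$ is of order $n^{-2s/(2s+d)}+(\log p)/n$ (Yang and Tokdar, 2015), so that argument needs $s>d/2$. For functionals such as a mean with missing responses, the threshold is known to be $d/4$ (Robins et al., 2009; Liu et al., 2017; Newey and Robins, 2018; McClean et al., 2024). Those results take the $d$ relevant covariates as given.

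This paper determines the cost of not knowing them. Suppose that both hazards have smoothness $s>d/4$, that the nonzero slopes are bounded in number and bounded away from zero, and that follow-up passes every conditional median. We obtain all three conclusions of Shows et al. (2010) when

$$\log p\le n^\gamma,\qquad \gamma<\gamma^*:=\min\Big\{\frac12,\ 1-\frac d{4s}\Big\}.$$

For $d\ge2$ we show that $\gamma^*$ cannot be increased, and we find the minimax rate beyond it up to logarithmic factors. The covariates need no density, the hazards need no smoothness in time, and the effects of the $d$ covariates on the hazards may be too weak to detect.

The two extra terms in the rate have counterparts elsewhere. The term $(\log p)/n$ limits inference in sparse linear models (Cai and Guo, 2017). The last term is the square of a detection boundary for sparse nonparametric signals (Ingster and Lepski, 2003; Gayraud and Ingster, 2012). Its role in censored regression, and the resulting threshold, appear to be new.

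Section 2 defines the estimator and states the theorems. Section 3 covers computation and tuning, and Section 4 discusses limitations. The regularity conditions and proofs are in the Appendix.

## 2. Sparse censored median regression

### 2.1 The estimator

We observe $n$ independent copies of $(\tilde T,\delta,Z)$, where $\tilde T=\min(T,C)$, $\delta=I(T\le C)$ and $Z\in[0,1]^p$. Both $p$ and the distribution may change with $n$. Given $Z=z$, the times $T$ and $C$ are independent, with bounded hazards $a_T(t|z)$ and $a_C(t|z)$ on a known interval $[0,\tau]$. Let $\Lambda(t|z)=\int_0^ta_T(y|z)\,dy$ and $H(t|z)=P(\tilde T>t|Z=z)$. Model (1) says that $\Lambda(e^{\theta_0'X}|Z)=\log2$.

Let $\mathcal V$ be a known finite family of maps $v:[0,1]^p\to[0,1]^d$, called *summaries*. We assume that, up to an error $O(n^{-1/2})$, both hazards are $s$-Hölder functions of $v_0(z)$ for an unknown $v_0\in\mathcal V$. Put

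$$L=\log(np|\mathcal V|),\qquad r_n=\frac Ln+\Big(\frac{\sqrt L}{n}\Big)^{4s/(4s+d)}.$$

In the main example, $\mathcal V$ consists of all projections on $d$ coordinates, and $L\asymp\log(np)$. Another example uses $d$ linear indices, each with at most $w\le n$ nonzero loadings of bounded $\ell_1$ norm. Restricting the loadings to a grid with mesh a negative power of $n$ gives $L=O\{w\log(np)\}$. In this example the number of nonzero slopes may exceed $d$.

**Records.** Let $\nu=\lceil\log_2n\rceil$ and $M=2^\nu$. Divide $(0,\tau]$ into $M$ equal periods, and let $u(t)=\min(\lfloor Mt/\tau\rfloor,M)$. The *record* of subject $i$ is the array

$$\xi_i(u,e)=I(\tilde T_i\text{ lies in period }u,\ \delta_i=e),\qquad 1\le u\le M,\quad e\in\{0,1\}.$$

For any such array $y$, define

$$y^<(u)=\sum_{u'<u}\sum_ey(u',e),\qquad \|y\|_*^2=\sum_e\sum_J\Big\{\sum_{u\in J}y(u,e)\Big\}^2,$$

where $J$ runs over all dyadic subintervals of $\{1,\dots,M\}$. This is a Euclidean norm, and $\|\xi_i\|_*^2\le\nu+1$.

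Write $\mu_i=E(\xi_i|Z_i)$, $R_i=1-\xi_i^<$, $H_i=1-\mu_i^<$ and $\pi_i(u)=\mu_i(u,1)/H_i(u)$. If $\mu_i$ were known, we could use the influence-function pseudo-observation

$$\Lambda_i^0(t)=\sum_{u\le u(t)}\Big[\frac{\xi_i(u,1)}{H_i(u)}+\Big\{1-\frac{R_i(u)}{H_i(u)}\Big\}\frac{\mu_i(u,1)}{H_i(u)}\Big]. \tag{2}$$

Its conditional mean is $\sum_{u\le u(t)}\pi_i(u)$, which equals $\Lambda(t\wedge\tau|Z_i)+O(1/n)$ because the hazards are bounded.

Let $h=1/\lceil(n^2/L)^{1/(4s+d)}\rceil$, and divide $[0,1]^d$ into $k=h^{-d}$ cubes of side $h$. Let $D$ be the number of monomials in $d$ variables of degree less than $s$. The vector $\phi_i^v\in\mathbb R^{kD}$ lists these monomials at $v(Z_i)$ in the block belonging to the cube of $v(Z_i)$, and is zero elsewhere.

Steps 1–3 below are carried out for each unordered pair $\{v,v'\}$ from $\mathcal V$, including $v=v'$. They produce an estimator that is accurate whenever the pair contains $v_0$. Step 4 combines the pairs. All ties are broken by fixed measurable rules.

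**Step 1: compare the two summaries.** Start with $\mathcal S=\{1,\dots,n\}$. As long as some $i\in\mathcal S$ has

$$\phi_i'\Big(\sum_{j\in\mathcal S}\phi_j\phi_j'+n^{-1}I\Big)^{-1}\phi_i>\frac14$$

for $\phi=\phi^v$ or $\phi=\phi^{v'}$, delete one such subject. This follows the outlier removal idea of Dunagan and Vempala (2004). Then, for each of the two summaries, choose $w_i\in[1,2]$ such that

$$w_i-w_i^2\,\phi_i'\Big(\sum_{j\in\mathcal S}w_j\phi_j\phi_j'+n^{-1}I\Big)^{-1}\phi_i=1,\qquad i\in\mathcal S. \tag{3}$$

Lemma 3 shows that this is possible. Compute

$$RSS(v)=\min_\Gamma\Big\{\sum_{i\in\mathcal S}w_i\|\xi_i-\Gamma\phi_i^v\|_*^2+n^{-1}\sum_{m=1}^{kD}\|\Gamma_m\|_*^2\Big\}, \tag{4}$$

where the columns $\Gamma_m$ are arrays. Keep the summary with the smaller value. Equation (3) makes the noise variances contribute equally to the two criteria, in the spirit of Rao (1970).

**Step 2: estimate (2).** Use the vectors $\phi_i$ of the kept summary. In each cube, choose from $\mathcal S$ a set of subjects whose vectors form a basis of largest volume for the span of all the vectors in that cube. Call this set layer 1, remove it, and repeat. Let $\kappa_i$ be the layer number of subject $i$.

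Each layer has at most $D$ members. By Cramer's rule, every layer before $\kappa_i$ gives a representation $\phi_i=\sum_jc_j\phi_j$ with $|c_j|\le1$. Such bases are the barycentric spanners of Awerbuch and Kleinberg (2008).

Let $K=\nu^2$, and let $\mathcal I$ be the set of subjects with $\kappa_i>(2K+2)\nu^5$. For $i\in\mathcal I$ and $l=0,\dots,2K$, average the representations given by the layers $\kappa<\kappa_i$ with $\kappa\equiv\kappa_i+l+1\pmod{2K+2}$. This gives weights with $\sum_j\omega_{ij}^l\phi_j=\phi_i$. Define

$$\hat\xi_i^l=\sum_j\omega_{ij}^l\xi_j,\qquad \hat x_i^l=\frac{(\hat\xi_i^l)^<}{\max\{1,\|(\hat\xi_i^l)^<\|_\infty\}},$$

$$\hat W_{i1}=\sum_{m=0}^K\prod_{l=1}^m\hat x_i^l,\qquad \hat W_{i2}=\sum_{m=0}^K\prod_{l=K+1}^{K+m}\hat x_i^l.$$

Both $\hat W_{i1}$ and $\hat W_{i2}$ estimate the geometric series for $1/H_i$. Given the covariates, their factors are independent. The estimate of (2) is

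$$\hat\Lambda_i(t)=\sum_{u\le u(t)}\Big[\hat W_{i1}(u)\xi_i(u,1)+\{1-R_i(u)\hat W_{i1}(u)\}\hat W_{i2}(u)\hat\xi_i^0(u,1)\Big].$$

The use of separate subsamples for undersmoothed nuisance estimates follows Newey and Robins (2018).

**Step 3: fit the adaptive LASSO.** Let $\Theta$ be the set of $\theta$ with $\|\theta\|_\infty\le B$ and at most $\bar q$ nonzero slopes, where $B$ and $\bar q$ are the known bounds in Condition 1. Let $\tilde\theta=(\tilde\alpha,\tilde\beta')'$ minimize

$$Q(\theta)=\frac1n\sum_{i\in\mathcal I}\int_0^{\theta'X_i}\{\hat\Lambda_i(e^y)-\log2\}\,dy$$

over $\Theta$. Let $\hat\theta_{vv'}$ minimize

$$Q(\theta)+\lambda\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_j|} \tag{5}$$

over $\Theta$, with $\beta_j$ fixed at zero whenever $\tilde\beta_j=0$.

**Step 4: combine the pairs.** Measure the distance between two vectors by their Euclidean distance, plus one if their sets of nonzero slopes differ. Let $\hat v$ minimize the diameter of $\{\hat\theta_{vv'}:v'\in\mathcal V\}$. The final estimator is $\hat\theta=\hat\theta_{\hat v\hat v}$. Related selection rules appear in Birgé (2006) and Cui and Tchetgen Tchetgen (2024).

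### 2.2 Theoretical properties of the estimator

Order the covariates so that the first $q$ slopes are the nonzero ones. The subscript $a$ refers to the intercept and these slopes, and the subscript $b$ to the remaining slopes. With $f(\cdot|z)$ the conditional density of $\varepsilon$, define

$$\Sigma_a=2E\{f(0|Z)X_aX_a'\},\qquad V_a=E\Big\{X_aX_a'\int_0^{\exp(\theta_0'X)}\frac{a_T(t|Z)}{H(t|Z)}\,dt\Big\},$$

and $b_1=(0,1/\beta_{10},\dots,1/\beta_{q0})'$.

Conditions 1–3 of the Appendix make the assumptions above precise. They also require sparse eigenvalues of $E(XX')$ to be bounded below, and $f$ to be positive and Lipschitz near zero. Theorems 1 and 2 hold along every sequence of distributions that satisfies these conditions with fixed constants.

**Theorem 1 (Rate of convergence).** *Assume Conditions 1–3, $s>d/4$, and $L=O(n^\gamma)$ for some $\gamma<1$. If $\lambda\to0$ and $n\lambda/L\to\infty$, then for a constant $C_0$,*

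$$\|\hat\theta-\theta_0\|=O_p\{n^{-1/2}+\lambda+(\log n)^{C_0}r_n\}.$$

**Theorem 2.** *Under the assumptions of Theorem 1:*

i. *(Selection consistency) With probability tending to one, $\hat\beta_b=0$ and $\hat\beta_j\ne0$ for all $j\le q$.*

ii. *(Asymptotic normality) If in addition $\gamma<\gamma^*$ and $\sqrt n\lambda\to\lambda_0\ge0$, then*

$$V_a^{-1/2}\{\sqrt n\,\Sigma_a(\hat\theta_a-\theta_{a,0})+\lambda_0b_1\}\to N(0,I_{q+1})\quad\text{in distribution.}$$

The covariance $\Sigma_a^{-1}V_a\Sigma_a^{-1}$ is that of the infeasible estimator that knows the true model and uses (2). Without censoring, $V_a=E(X_aX_a')$, and it is the usual least absolute deviation covariance.

**Theorem 3 (Lower bound).** *Let $d\ge2$, $s>d/4$, $\bar q\ge1$, $p\ge d$ and $\log p\le n$. Let $\mathcal V$ consist of the projections on $d$ coordinates. There are $c>0$ and fixed constants in Conditions 1–3 such that, for all large $n$ and every estimator $\check\beta_1$,*

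$$\sup P\Big[|\check\beta_1-\beta_{10}|\ge c\Big\{n^{-1/2}+\frac{\log p}n+\Big(\frac{\sqrt{\log p}}n\Big)^{4s/(4s+d)}\Big\}\Big]\ge\frac38.$$

*The supremum is over distributions satisfying Conditions 1–3 for which $Z$ is uniform on $[0,1]^p$ and $\beta_{10}$ is the only nonzero slope.*

When $\log p\asymp n^\gamma$, this bound is of larger order than $n^{-1/2}$ exactly when $\gamma>\gamma^*$. For example, Lipschitz hazards that depend on three unknown covariates give $\gamma^*=1/4$.

## 3. Computation and parameter tuning

The choice $\lambda=L(\log n)/n$ satisfies the tuning conditions of Theorem 1. It makes the rates in Theorems 1 and 3 agree up to a power of $\log n$, and it gives $\lambda_0=0$ in Theorem 2(ii). The estimator also uses $\mathcal V$, $s$, $\tau$, $\bar q$ and $B$.

For coordinate projections there are $O(p^{2d})$ pairs. Each requires a search over $O(p^{\bar q})$ models with a piecewise linear, generally nonconvex criterion. The construction is therefore meant to establish what is statistically attainable, and no claim is made about its finite-sample performance.

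## 4. Discussion

Under Conditions 1–3, the oracle property survives covariate-dependent censoring in ultra-high dimension up to the exponent $\gamma^*$. Selection consistency persists beyond that exponent. In the lower bound, root-$n$ estimation is defeated by covariates that have zero slopes but weakly affect both the censoring and the shape of the error distribution.

Theorems 1 and 2 do not literally contain those of Shows et al. (2010). Under independent censoring, those authors need no smoothness of the error distribution in $z$, whereas Condition 3 restricts it. Our follow-up condition also differs from theirs. It requires a common time beyond all medians at which every subject has a positive chance of being at risk, but it leaves the upper tails of $T$ and $C$ unrestricted.

We do not determine the logarithmic factors or the boundary case $\gamma=\gamma^*$. Nor do we treat growing $q$, unknown $s$, or $s\le d/4$.

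## Appendix: Proof of Theorems

The constants $\eta>0$, $B$, $\tau$, $\bar q$, $d$ and $s$ are fixed. The following conditions hold for all $z$ in the support of $Z$, with $x=(1,z')'$.

1. The vector $\beta_0$ has a fixed number $q\le\bar q$ of nonzero entries, each of absolute value at least $\eta$, and $\|\theta_0\|_\infty\le B-1$. Also, $E(y'X)^2\ge\eta\|y\|^2$ whenever $y$ has at most $2\bar q+1$ nonzero entries.

2. Model (1) holds, and $T$ and $C$ are independent given $Z$. Their conditional distributions are absolutely continuous on $[0,\tau]$, with hazards at most $B$ there. We have $\exp(\theta_0'x+\eta)\le\tau$. On $[-\eta,\eta]$, the density $f(\cdot|z)$ is at least $\eta$ and is $B$-Lipschitz.

3. There are $v_0\in\mathcal V$ and measurable functions $g_T,g_C$ on $[0,\tau]\times[0,1]^d$ such that, for every $t\le\tau$,
$$|a_T(t|z)-g_T(t,v_0(z))|+|a_C(t|z)-g_C(t,v_0(z))|\le Bn^{-1/2},$$
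and $g_T(t,\cdot)$ and $g_C(t,\cdot)$ have $s$-Hölder norm at most $B$. That is, their derivatives of order up to $\lceil s\rceil-1$ are bounded by $B$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

Below, $c$ and $C$ denote positive constants that may change from line to line. We write $A\lesssim A'$ for $A\le C(\log n)^CA'$, and we take $n$ large. Under the assumptions of Theorem 1,

$$H_i\ge e^{-2B\tau},\qquad k\le n^{1-c},\qquad nh^{2s}+\sqrt{kL}+L\le Cnr_n,\qquad r_n\le n^{-c}\sqrt{L/n}. \tag{6}$$

The second and fourth bounds use $s>d/4$.

In Lemmas 3 and 4 we condition on all the covariates. A bound holds *with high probability* if, for any fixed $C_1$, its constants can be chosen so that it fails with probability at most $e^{-C_1L}$. Any $e^{CL}$ such bounds therefore hold simultaneously with high probability.

We use the bounded differences inequality, which includes Hoeffding's inequality. If changing the $j$th of several independent variables changes a function by at most $c_j$, then the function deviates from its mean by more than $(x\sum_jc_j^2/2)^{1/2}$ with probability at most $2e^{-x}$.

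For a sequence $W$, let $\|W\|_{tv}=\|W\|_\infty+\sum_u|W(u+1)-W(u)|$. This norm is submultiplicative. Summation by parts gives

$$\Big|\sum_{u\le u_0}W(u)g(u)\Big|\le\|W\|_{tv}\max_{u_1}\Big|\sum_{u\le u_1}g(u)\Big|. \tag{7}$$

**Lemma 1.** *For arrays $y,\tilde y$, any sequence $W$ and any $u_0$,*

$$\|y^<\|_\infty+\Big|\sum_{u\le u_0}y(u,1)\Big|\le C\sqrt\nu\,\|y\|_*,$$

$$\Big|\sum_{u\le u_0}W(u)y^<(u)\tilde y(u,1)\Big|\le C\nu\|W\|_{tv}\|y\|_*\|\tilde y\|_*.$$

*Proof.* The set $\{1,\dots,u_0\}$ is a disjoint union of at most $\nu+1$ dyadic intervals $J_1<J_2<\cdots$. The Cauchy–Schwarz inequality gives the first bound.

By (7), it suffices to prove the second for $W=1$. The triangle $\{(u',u):u'<u\le u_0\}$ is a disjoint union of two kinds of rectangles. The first kind is $J_m\times J_{m'}$ with $m<m'$. By Cauchy–Schwarz, these contribute at most $C\nu\|y\|_*\|\tilde y\|_*$. The second kind is the product of the left and right halves of a dyadic interval contained in some $J_m$. Each dyadic interval is a half of at most one other, so these contribute at most $C\|y\|_*\|\tilde y\|_*$. ∎

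**Lemma 2.** *Let $\zeta_j$ be independent centered vectors in a Euclidean space, with $\|\zeta_j\|\le b$. Let $A$ be a real matrix with operator norm $\|A\|$ and Frobenius norm $\|A\|_F$. For $x\ge1$, with probability at least $1-Ce^{-x}$,*

$$\Big(\sum_i\Big\|\sum_jA_{ij}\zeta_j\Big\|^2\Big)^{1/2}\le Cb(\|A\|_F+\|A\|\sqrt x). \tag{8}$$

*If $A$ is square with zero diagonal, then with the same probability,*

$$\Big|\sum_{i,j}A_{ij}\langle\zeta_i,\zeta_j\rangle\Big|\le Cb^2(\|A\|_F\sqrt x+\|A\|x). \tag{9}$$

*Proof.* Call the left side of (8) $Y$. Then $EY\le b\|A\|_F$. Write $Y=\sum_j\langle(A'y)_j,\zeta_j\rangle$ for a maximizing unit vector $y$. If $Y_j$ is the infimum of $Y$ over the $j$th variable, then $0\le Y-Y_j\le2b\|(A'y)_j\|$. Hence $\sum_j(Y-Y_j)^2\le4b^2\|A\|^2$.

Theorem 6.7 of Boucheron et al. (2013) states that $\sum_j(Y-Y_j)^2\le\sigma^2$ implies $P(Y-EY>t)\le e^{-t^2/(2\sigma^2)}$. This proves (8).

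Let $S$ be the sum in (9). Let $\tilde S$ be the same sum with the second vector in each inner product taken from an independent copy of $(\zeta_j)$. Theorem 1 of de la Peña and Montgomery-Smith (1995) gives $P(|S|\ge t)\le CP(C|\tilde S|\ge t)$. Apply Hoeffding's inequality to $\tilde S$ conditionally on the copy, and then apply (8) to the copy. ∎

For a given pair, let $A(v)$ be the minimum in (4) when each $\xi_i$ is replaced by $\mu_i$. From now on $\zeta_i=\xi_i-\mu_i$, so that $\|\zeta_i\|_*\le2\sqrt{\nu+1}$.

**Lemma 3.** *Step 1 deletes at most $Ck\log n$ subjects, and (3) has a solution. With high probability, for every pair containing $v_0$, the kept summary $v$ satisfies $A(v)\lesssim nr_n$.*

*Proof.* For each summary, $\det(\sum_{j\in\mathcal S}\phi_j\phi_j'+n^{-1}I)$ lies between $n^{-kD}$ and $(nD+1)^{kD}$. A deletion multiplies one of the two determinants by at most $3/4$ and does not increase the other. This bounds the number of deletions.

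After the deletions, the continuous map

$$w_i\mapsto1+w_i^2\phi_i'\Big(\sum_jw_j\phi_j\phi_j'+n^{-1}I\Big)^{-1}\phi_i$$

sends $[1,2]^{\mathcal S}$ into itself. Brouwer's fixed point theorem gives (3).

Let $\Phi$ have rows $\phi_i'$, and let $\Omega=\operatorname{diag}(w_i)$. Then $RSS(v)=\sum_{i,j}\Pi_{ij}\langle\xi_i,\xi_j\rangle_*$, where

$$\Pi=\Omega-\Omega\Phi(\Phi'\Omega\Phi+n^{-1}I)^{-1}\Phi'\Omega.$$

We have $0\preceq\Pi\preceq2I$, and (3) says that $\Pi$ has unit diagonal. Thus $\Pi-I$ is the off-diagonal part of a matrix of rank at most $kD$ and norm at most 2. It follows that $\|\Pi-I\|\le1$ and $\|\Pi-I\|_F^2\le4kD$. Now

$$RSS(v)-\sum_{i\in\mathcal S}\|\zeta_i\|_*^2-A(v)=2\sum_i\langle(\Pi\mu)_i,\zeta_i\rangle_*+\sum_{i\ne j}\Pi_{ij}\langle\zeta_i,\zeta_j\rangle_*.$$

Since $\sum_i\|(\Pi\mu)_i\|_*^2\le2A(v)$, Hoeffding's inequality and (9) bound the right side in absolute value, with high probability, by

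$$\tfrac12A(v)+C(\log n)^C(\sqrt{kL}+L).$$

This holds simultaneously for all pairs. The term $\sum_{\mathcal S}\|\zeta_i\|_*^2$ is the same for both members of a pair. Hence the kept summary has $A(v)\lesssim A(v_0)+\sqrt{kL}+L$.

It remains to bound $A(v_0)$. The two conditional subdensities of $\tilde T$ are $a_T$ and $a_C$ multiplied by $\exp\{-\int_0^t(a_T+a_C)\}$. By Condition 3, each is within $Cn^{-1/2}$ of a function of $v_0(z)$ with bounded $s$-Hölder norm. Take Taylor polynomials at the cube centers and integrate them over each period. This gives a $\Gamma$ whose entries are at most $C/M$ in absolute value, and such that the entries of $\mu_i-\Gamma\phi_i^{v_0}$ are at most $C(h^s+n^{-1/2})/M$.

An array with entries bounded by $b/M$ has $\|\cdot\|_*\le2b$. Therefore $A(v_0)\le C(nh^{2s}+1)$, and (6) completes the proof. ∎

The next lemma shows that the approximation error enters the score only through its square.

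**Lemma 4.** *Fix a pair, and carry out Step 2 with one of its members $v$, whether or not that member is kept. Then $n-|\mathcal I|\lesssim k$. For any $c_i\in[-1,1]$ and $t_i>0$ that depend only on the covariates, with high probability,*

$$\Big|\sum_{i\in\mathcal I}c_i\{\hat\Lambda_i(t_i)-\Lambda_i^0(t_i)\}\Big|\lesssim A(v)+\sqrt{kL}+L.$$

*Proof.* The bound on $n-|\mathcal I|$ follows from Lemma 3 and the definition of $\mathcal I$.

*(a) The weights.* Each average in Step 2 uses at least $\kappa_i/(4K+4)$ layers. Therefore

$$|\omega_{ij}^l|\le\frac{4K+4}{\kappa_i},\qquad \sum_j|\omega_{ij}^l|\le D,\qquad \sum_j(\omega_{ij}^l)^2\le\frac{D(4K+4)}{\kappa_i}\le\frac{2D}{\nu^5}. \tag{10}$$

Within a cube, $\sum_i1/\kappa_i\le D(1+\log n)$. So the matrix $(|\omega_{ij}^l|)$ has row and column sums $\lesssim1$, and hence operator norm $\lesssim1$. Its squared Frobenius norm is $\lesssim k$.

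Put $b_i^l=E\hat\xi_i^l-\mu_i$, and define

$$\bar e_i=n^{-1/2}+\sum_l\|b_i^l\|_*,\qquad e_i=n^{-1/2}+\sum_l\|\hat\xi_i^l-\mu_i\|_*.$$

Let $y_i=\mu_i-\Gamma\phi_i$ be the residuals at the minimizer defining $A(v)$. Since $\sum_j\omega_{ij}^l\phi_j=\phi_i$, we have $b_i^l=\sum_j\omega_{ij}^ly_j-y_i$. The norm bounds above and (8) give, with high probability,

$$\sum_i\bar e_i^2\lesssim A(v)+1,\qquad \sum_ie_i^2\lesssim A(v)+k+L. \tag{11}$$

*(b) The reciprocal estimates.* We have $\|\hat x_i^l\|_\infty\le1$ and $\|\hat x_i^l\|_{tv}\le1+D$. The total variation of a product of sequences bounded by one is at most the sum of their total variations. Thus $\|\hat W_{im}\|_{tv}\lesssim1$ for $m=1,2$.

Changing the record of subject $j$ changes $\hat x_i^l$ by at most $C|\omega_{ij}^l|$ in $\|\cdot\|_{tv}$. It therefore changes the corresponding $\hat W_{im}$ by $\lesssim|\omega_{ij}^l|$ in that norm.

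Next, $\|\hat x_i^l-\mu_i^<\|_\infty\le2\|(\hat\xi_i^l-\mu_i)^<\|_\infty$. The geometric series for $1/H_i$, truncated after the $K$th power, has remainder at most $1/n$. Telescoping the products and using Lemma 1, we obtain

$$\|\hat W_{im}-1/H_i\|_\infty\lesssim e_i. \tag{12}$$

*(c) The bias.* Define

$$F_i=1-H_i\hat W_{i1},\qquad G_i=\pi_i-\hat W_{i2}\hat\xi_i^0(\cdot,1).$$

These two sequences are independent. Write $\bar F_i$, $\bar G_i$ and $\bar W_{im}$ for expectations. We claim that, for every $u_0$,

$$\Big|\sum_{u\le u_0}\bar G_i(u)\Big|\lesssim\bar e_i,\qquad \Big|\sum_{u\le u_0}\bar F_i(u)\bar G_i(u)\Big|\lesssim\bar e_i^2. \tag{13}$$

Both left sides are $\lesssim1$, so (13) is immediate when $\bar e_i>1/\nu$.

Suppose $\bar e_i\le1/\nu$. Apply (8) to a single row with $x=\nu^2$, and use (10) and Lemma 1. With probability at least $1-Ce^{-\nu^2}$, this gives $\|(\hat\xi_i^l-\mu_i)^<\|_\infty\le C\nu^{-1/2}$. Because $\mu_i^<\le1-e^{-2B\tau}$, the denominator of $\hat x_i^l$ equals one on that event. Hence, uniformly in $u$,

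$$E\hat x_i^l=\mu_i^<+(b_i^l)^<+O(n^{-2}).$$

The factors in each product are independent. Telescoping therefore gives

$$\bar W_{im}-1/H_i=\sum_lW_{iml}\,(b_i^l)^<+O(1/n) \tag{14}$$

for sequences with $\|W_{iml}\|_{tv}\lesssim1$. Independence also gives

$$\bar F_i=-H_i(\bar W_{i1}-1/H_i),\qquad \bar G_i=(1/H_i-\bar W_{i2})\mu_i(\cdot,1)-\bar W_{i2}b_i^0(\cdot,1).$$

The first term of $\bar G_i$ has $\ell_1$ norm $\lesssim\bar e_i$, and $\|\bar F_i\|_\infty\lesssim\bar e_i$. So this term satisfies both bounds in (13). For the second term, (7) and Lemma 1 give the first bound. Substituting (14) for $\bar F_i$ and using the bilinear inequality of Lemma 1 gives the second. The $O(1/n)$ remainder contributes at most $C(\log n)^C/n\lesssim\bar e_i^2$. This proves (13).

*(d) The fluctuations.* There are $2K+2\lesssim1$ residue classes of layer numbers, so it suffices to sum over the subjects $i\in\mathcal I$ in one class. For these subjects, the estimates $\hat\xi_i^0,\dots,\hat\xi_i^{2K}$ use the other $2K+1$ classes, one class each.

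Given those other classes, the mean of $\hat\Lambda_i(t_i)-\Lambda_i^0(t_i)$ is $-\sum F_iG_i$. Here and below, sums without an index run over $u\le u(t_i)$. Thus

$$\hat\Lambda_i(t_i)-\Lambda_i^0(t_i)=J_i-\sum F_i(G_i-\bar G_i)-\sum(F_i-\bar F_i)\bar G_i-\sum\bar F_i\bar G_i, \tag{15}$$

where the $J_i$ are conditionally independent and centered. We bound the weighted sum over $i$ of each of the four terms.

The part of the left side that involves subject $i$'s own record is

$$\sum(\hat W_{i1}-1/H_i)\xi_i(\cdot,1)-\sum R_i\Big\{(\hat W_{i1}\hat W_{i2}-H_i^{-2})\hat\xi_i^0(\cdot,1)+H_i^{-2}(\hat\xi_i^0-\mu_i)(\cdot,1)\Big\}.$$

By (7), (10), (12) and Lemma 1, its absolute value is $\lesssim e_i$. Hoeffding's inequality gives $|\sum_ic_iJ_i|\lesssim(L\sum_ie_i^2)^{1/2}$ with high probability.

For the second term, condition on the classes used by $\hat W_{i1}$. The weighted sum is then a centered function of the records used by the $G_i$. By (b), changing record $j$ in class $l$ changes it by $\lesssim\sum_i|\omega_{ij}^l|\,\|F_i\|_\infty$. By the operator norm bound in (a), the squares of these changes sum to $\lesssim\sum_i\|F_i\|_\infty^2\lesssim\sum_ie_i^2$. The bounded differences inequality again gives the bound $\lesssim(L\sum_ie_i^2)^{1/2}$.

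The third term is a centered function of the records used by $\hat W_{i1}$. By (b), (7) and (13), changing record $j$ changes the weighted sum by $\lesssim\sum_i|\omega_{ij}^l|\bar e_i$. The same argument gives the bound $\lesssim(L\sum_i\bar e_i^2)^{1/2}$.

By (13), the fourth term contributes $\lesssim\sum_i\bar e_i^2$. Combining the four bounds with (11) proves the lemma. ∎

### Proof of Theorem 1

*Uniform expansion of the score.* For a pair $\{v_0,v'\}$, let

$$U(\theta)=\frac1n\sum_{i\in\mathcal I}X_i\{\hat\Lambda_i(e^{\theta'X_i})-\log2\}.$$

The increment of $Q$ along any segment is the line integral of $U$. Define

$$\psi_i(t)=\sum_{u\le u(t)}\frac{\xi_i(u,1)-R_i(u)\pi_i(u)}{H_i(u)},\qquad \Psi(\theta)=\frac1n\sum_{i=1}^nX_i\psi_i(e^{\theta'X_i}),$$

$$\bar U(\theta)=\frac1n\sum_{i=1}^nX_i\{\Lambda(e^{\theta'X_i}\wedge\tau|Z_i)-\log2\}.$$

Given $Z_i$, the process $\psi_i$ is a bounded centered martingale, and $\Lambda_i^0(t)=\Lambda(t\wedge\tau|Z_i)+\psi_i(t)+O(1/n)$. Neither $\Psi$ nor $\bar U$ depends on the pair.

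Let $\Theta'$ be defined like $\Theta$, with $2\bar q$ in place of $\bar q$, and write $\Delta=\theta-\theta_0$. For each choice of $2\bar q$ slopes, the vector $(u(e^{\theta'X_i}))_{i\le n}$ is determined by the position of $\theta$ relative to $nM$ hyperplanes in a space of dimension at most $2\bar q+1$. This vector therefore takes at most $e^{CL}$ values on $\Theta'$.

Apply Lemma 4 to all these values, all coordinates of $X_i$, all pairs and both members of each pair. Then use Lemma 3 for the kept member. The subjects outside $\mathcal I$ contribute $\lesssim\sqrt{kL}/n$ to each coordinate of $\Psi$, by Hoeffding's inequality. They contribute $\lesssim(k/n)\|\Delta\|$ to each coordinate of $\bar U$. Thus, with probability tending to one, for all $v'\in\mathcal V$ and $\theta\in\Theta'$,

$$\|U(\theta)-\bar U(\theta)-\Psi(\theta)\|_\infty\lesssim r_n+\frac kn\|\Delta\|,\qquad \|\Psi(\theta)\|_\infty\le C\sqrt{L/n}. \tag{16}$$

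The last bound is again Hoeffding's inequality. All bounds below are uniform in $v'$.

*Preliminary rates.* The function $y\mapsto\Lambda(e^y\wedge\tau|z)$ is nondecreasing and Lipschitz. It equals $\log2$ at $\theta_0'x$, and its derivative is at least $\eta$ within distance $\eta$ of that point. With probability tending to one, all entries of $n^{-1}\sum_iX_iX_i'-E(XX')$ are at most $C\sqrt{L/n}$ in absolute value. By Condition 1, on every segment joining $\theta_0$ to a point of $\Theta$,

$$\Delta'\bar U(\theta)\ge c\|\Delta\|^2.$$

Also, $\|\bar U(\theta)\|_\infty\le C\|\Delta\|$ on $\Theta'$. Integrating (16) along the segment and using (6) gives

$$Q(\theta)-Q(\theta_0)\ge c\|\Delta\|^2-C\sqrt{L/n}\,\|\Delta\|,\qquad\theta\in\Theta.$$

Hence $\|\tilde\theta-\theta_0\|\le C\sqrt{L/n}$, and in particular $|\tilde\beta_j|\ge\eta/2$ for $j\le q$. The penalty at $\theta$ is therefore at least its value at $\theta_0$ minus $C\lambda\|\Delta\|$. It follows that

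$$\|\hat\theta_{v_0v'}-\theta_0\|\le C(\sqrt{L/n}+\lambda)=o(1). \tag{17}$$

*Selection.* Move $\hat\theta_{v_0v'}$ along a segment by shrinking its $b$-coordinates to zero. On this segment, $\|U\|_\infty\le C(\sqrt{L/n}+\lambda)$. Each of these coordinates has penalty weight at least $c\lambda\sqrt{n/L}$. This weight is of larger order, because $n\lambda/L\to\infty$ and $L/n\to0$. The move would thus strictly decrease (5) unless those coordinates were already zero. With (17), this shows that every $\hat\theta_{v_0v'}$ has exactly the true set of nonzero slopes, with probability tending to one.

*Expansion on the true model.* Restrict attention to $\beta_b=0$. The conditional variance of $\psi_i(e^{\theta'X_i})-\psi_i(e^{\theta_0'X_i})$ is at most $C(\|\Delta\|+1/n)$. Only $n^C$ distinct vectors $(u(e^{\theta'X_i}))_i$ now occur. Bernstein's inequality and a union bound give, uniformly in $\theta$ and with probability tending to one,

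$$\|\Psi_a(\theta)-\Psi_a(\theta_0)\|\le C\Big\{\sqrt{\frac{\|\Delta\|\log n}n}+\frac{\log n}n\Big\}=o(1)(\|\Delta\|+n^{-1/2}).$$

The hazard of $\varepsilon$ is uniformly Lipschitz near zero, where it equals $2f(0|z)$. Hence $\bar U_a(\theta)=\Sigma_a\Delta_a+o_p(1)\|\Delta\|$ on any shrinking neighborhood of $\theta_0$. On such a neighborhood, (16) becomes

$$U_a(\theta)=\Psi_a(\theta_0)+\Sigma_a\Delta_a+O_p\{(\log n)^Cr_n\}+o_p(1)(\|\Delta\|+n^{-1/2}). \tag{18}$$

The penalty is linear there, with gradient $\lambda\tilde b$, where $\tilde b=b_1+o_p(1)$. Put

$$\theta_a^*=\theta_{a,0}-\Sigma_a^{-1}\{\Psi_a(\theta_0)+\lambda\tilde b\}=\theta_{a,0}+O_p(n^{-1/2}+\lambda).$$

Let $d_n$ be the distance from $\theta_a^*$ to the $a$-part of $\hat\theta_{v_0v'}$. Integrate (18) between these two points and use the minimality of $\hat\theta_{v_0v'}$. This gives

$$0\ge cd_n^2-d_n\big[O_p\{(\log n)^Cr_n\}+o_p(1)(d_n+n^{-1/2}+\lambda)\big].$$

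Consequently, uniformly in $v'$,

$$(\hat\theta_{v_0v'})_a-\theta_{a,0}=-\Sigma_a^{-1}\{\Psi_a(\theta_0)+\lambda b_1\}+O_p\{(\log n)^Cr_n\}+o_p(n^{-1/2}+\lambda). \tag{19}$$

*Combining the pairs.* The leading term of (19) does not depend on $v'$. The diameter of $\{\hat\theta_{v_0v'}:v'\in\mathcal V\}$ is therefore of the order of the remainder in (19), which is $o_p(1)$. By the choice of $\hat v$, the diameter of $\{\hat\theta_{\hat vv'}:v'\in\mathcal V\}$ is no larger. The latter set contains both $\hat\theta$ and $\hat\theta_{\hat vv_0}=\hat\theta_{v_0\hat v}$.

Thus $\hat\theta$ has the true set of nonzero slopes with probability tending to one, and it also satisfies (19). Since $\Psi_a(\theta_0)=O_p(n^{-1/2})$, the theorem follows. ∎

### Proof of Theorem 2

(i) This was established in the last paragraph of the preceding proof.

(ii) If $\gamma<\gamma^*$, then $\sqrt n\,r_n\le n^{-c}$ for some $c>0$. The remainder in (19) is then $o_p(n^{-1/2})$. The summands of $\Psi_a(\theta_0)$ are independent, centered and bounded. Their covariance matrix is $V_a+O(1/n)$, because for $t\le\tau$,

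$$\operatorname{Var}\{\psi_i(t)|Z_i\}=\sum_{u\le u(t)}\frac{\pi_i(u)\{1-\pi_i(u)\}}{H_i(u)}=\int_0^t\frac{a_T(y|Z_i)}{H(y|Z_i)}\,dy+O(1/n).$$

Moreover, $V_a\succeq(\log2)E(X_aX_a')\succeq cI$. The Lindeberg central limit theorem completes the proof. ∎

### Proof of Theorem 3

We perturb the two distributions in a correlated way, as in Robins et al. (2009). We also hide the perturbation among many sets of covariates, as in sparse signal detection.

*A submodel.* Take $\tau=2$ and $S(z)=\frac35e^{\beta z_1}$ with $\beta\in[1/20,1/10]$. Let $m(z)$ be close to $1/6$ and $g(z)$ close to $1/2$. Given $Z=z$, generate $T$ and $C$ independently as follows.

- With probability $m$, $T$ is uniform on $(0,1/3)$. With probability $1-m-S$, it is uniform on $(2/3,1)$. With probability $S$, $\log T$ is standard exponential.
- With probability $1-g$, $C$ is uniform on $(1/3,2/3)$. Otherwise $C=3$.

The conditional median of $\log T$ is $\log(6/5)+\beta z_1$, and $f(y|z)=e^{-y}/2$ near zero. At every $t\le2$, both hazards are smooth functions of $(m,g,S)$, with bounds that are uniform in $t$. Conditions 1–3 therefore hold with fixed constants, provided that $m$ and $g$ have bounded $s$-Hölder norms and depend only on $z_1$ and the same $d-1$ other coordinates.

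The observed time falls in $(0,1/3)$, $(1/3,2/3)$, $(2/3,1)$ or $(1,3]$ with conditional probabilities

$$m,\qquad(1-m)(1-g),\qquad g(1-m-S),\qquad gS. \tag{20}$$

These are bounded away from zero. Given the category, the distribution of $(\tilde T,\delta)$ does not depend on $(m,g,S)$. So $Z$ and the category are sufficient.

*The perturbation.* In this proof, let $h$ be such that $1/h$ is an even integer. Choose a smooth $\vartheta_1$ supported on $[-1,1]$ with $\sum_{l\in\mathbb Z}\vartheta_1(y-l)^2=1$. Choose a smooth $\vartheta_2$ supported on $[0,1]$, antisymmetric about $1/2$, with $\int\vartheta_2^2=1$.

Take $N=\lfloor(p-1)/(d-1)\rfloor$ disjoint sets $J=\{j_2,\dots,j_d\}$ from $\{2,\dots,p\}$. For signs $\sigma_l=\pm1$, put

$$\chi_{J\sigma}(z)=\sqrt2\sum_l\sigma_l\,\vartheta_1(z_1/h-l_1)\prod_{i=2}^d\vartheta_2(z_{j_i}/h-l_i).$$

The sum runs over integers $0\le l_1\le1/h$ and $0\le l_2,\dots,l_d<1/h$ with $l_1+l_2$ even. The summands have supports with disjoint interiors. The function $\chi=\chi_{J\sigma}$ is bounded, has $s$-Hölder norm at most $Ch^{-s}$, and satisfies

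$$E\{\chi(Z)|Z_1\}=0,\qquad E\{\chi(Z)^2|Z_1\}=1.$$

Let $0<\rho\le c_1h^s$ for a small constant $c_1$, and put $w(z_1)=\frac5{12}(1-e^{-\rho^2z_1})/\rho^2$. This function and its derivatives are bounded uniformly in $\rho$. Define

$$P_{J\sigma}:\quad m=\tfrac16+\rho\chi,\qquad g=\tfrac12+\rho w\chi,\qquad\beta=\tfrac1{20};$$

$$P_0:\quad m=\tfrac16,\qquad g=\tfrac12e^{-\rho^2z_1},\qquad\beta=\tfrac1{20}+\rho^2.$$

All these distributions belong to the class in the theorem.

Average the probabilities (20) under $P_{J\sigma}$ over $Z$, given $Z_1=z_1$. The first, second and fourth become

$$\tfrac16,\qquad\tfrac5{12}+\rho^2w(z_1),\qquad\tfrac3{10}e^{z_1/20}.$$

These are exactly their values under $P_0$, so the third probability matches as well. The probabilities are quadratic in $\chi$. The likelihood ratio of one observation is therefore $1+\ell_{J\sigma}$, with

$$\ell_{J\sigma}=\rho\chi\,u_1+\rho^2(\chi^2-1)u_2,$$

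where $u_1$ and $u_2$ are bounded functions of $z_1$ and the category only.

*The distance between the hypotheses.* If $J\ne J'$, conditional independence given $Z_1$ yields $E_0(\ell_{J\sigma}\ell_{J'\sigma'})=0$. If $J=J'$, the terms of order $\rho^3$ vanish by antisymmetry, and

$$E_0(\ell_{J\sigma}\ell_{J\sigma'})=\rho^2\sum_l\sigma_l\sigma_l'c_l+O(\rho^4).$$

Here $|c_l|\le Ch^d$, and the sum has at most $Ch^{-d}$ terms.

Let $\bar P$ be the uniform mixture of the $n$-fold products $P_{J\sigma}^n$. Using $1+y\le e^y$ and $\cosh y\le\min(e^{|y|},e^{y^2/2})$, we obtain

$$E_0\Big(\frac{d\bar P}{dP_0^n}-1\Big)^2\le\frac1N\Big[\exp\big\{C\min(n\rho^2,\ n^2\rho^4h^d+n\rho^4)\big\}-1\Big]. \tag{21}$$

Consider two choices, with $c_2>0$ small.

- Take $h=1/2$ and $\rho^2=c_2(\log p)/n$.
- Take $1/h$ to be the smallest even integer exceeding $(n^2/\log p)^{1/(4s+d)}$, and $\rho^2=c_2h^{2s}$. Since $s>d/4$, we have $nh^d\ge1$ for large $n$. Hence $n\rho^4\le n^2\rho^4h^d\le c_2^2\log p$.

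In either case (21) is at most $(p^{Cc_2}-1)/N\le Cc_2(p-1)/N$, which is below $1/4$ for small $c_2$. The total variation distance between $\bar P$ and $P_0^n$ is then at most $1/4$.

The slopes under the two hypotheses differ by $\rho^2$. Every estimator therefore has error at least $\rho^2/2$ with probability at least $3/8$, either under $P_0$ or under some $P_{J\sigma}$. This gives the second and third terms of the lower bound.

For the first term, take $m=1/6$, $g=1/2$ and two slopes that differ by $c_3n^{-1/2}$. The probabilities (20) differ by $O(c_3n^{-1/2})$, so the product measures are within total variation distance $1/4$ for small $c_3$. Taking the largest of the three bounds proves the theorem. ∎
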